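\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Separate Analysis in Encoded Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

A change point can be sought by encoding the observations as $V$ Bernoulli sequences, one for each cell of the sample space, analyzing each sequence separately, and aggregating the results. We determine, up to logarithmic factors, how accurately this can locate a weak change that is spread over the cells. The cells are fixed, have comparable probabilities and have bounded overlap. Each sequence passes $b$ bits to the aggregation step. Suppose that the change multiplies the probability of every encoded value by a factor within $1\pm\Delta$, with $\Delta$ small, and that there are $N\ge 6V/\Delta^2$ independent observations. Then, even if both distributions are known, every such procedure has worst-case location error at least of order
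\[
\frac1{\Delta^2}+\min\Big\{\frac{\sqrt{V/b}}{\Delta^2},\ \frac1{b\Delta^4\log(1/\Delta)}\Big\}.
\]
A procedure that does not know the distributions attains this bound up to logarithmic factors, provided that the root mean square relative change is also of order $\Delta$, $N\gtrsim V\Delta^{-2}\log N$ and $b\gtrsim\log^2N$. Joint analysis of the same sequences has error $\Delta^{-2}$. Summaries of polylogarithmic length therefore lose a factor of about $\sqrt V$ until $V$ reaches $\Delta^{-4}$, and beyond that point they square the error. We deduce a resolution limit for stability detection, and the best error exponent over balanced encodings of H\"older densities with at most $N\Delta^2$ cells.

\section{Introduction}

Estimating the time at which a distribution changes is a classical problem \citep{page,hinkley}. Its accuracy is well understood when all the data can be examined together. In parametric models a change of standardized size $\Delta$ can be located to within order $\Delta^{-2}$ time points, and no better \citep{verzelen,hore}. For multivariate data without a parametric model, \citet{matteson} gave a consistent method and \citet{padilla} obtained nearly minimax rates.

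\citet{wh} proposed a divide-and-conquer approach to the nonparametric problem. They choose $V$ cells in the sample space and record the visits to each cell as a Bernoulli sequence. Change points are fitted to each sequence alone. The fits are then combined by a within-segment variance criterion or by voting. Their Theorems~1 and~2 give an error of $o_P(N)$ for a series of length $N$, assuming that the separate fits are consistent. Their Theorem~3 states error bounds for voting that decay exponentially in $V$, in terms of windows around the change points whose widths are left unspecified. It is natural to ask whether better fits or a better aggregation rule could bring the error, and these widths, down to $\Delta^{-2}$.

Earlier work points in both directions. The efficiency calculation of \citet[Section~2]{bds} shows that averaging $V$ subsample estimators, each converging at the reciprocal of its sample size, inflates the standard error by $\sqrt V$. This concerns one aggregation rule. In the non-regular CEO problem of \citet{ceo}, on the other hand, the observation density is fixed and has a jump, and the root mean squared error decays as the reciprocal of the total communication rate. General lower bounds for estimation from short messages \citep{duchi,barnes,act} treat machines that hold independent samples, and their sharpest tools measure information about a smooth parameter. Lower bounds for change points under local privacy \citep{yadav} constrain each time point separately. In the encoding approach a message depends on a whole sequence, and the sequences are dependent because they come from the same observations. We know of no earlier bound on the cost of analyzing them separately.

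In this paper we find that cost for weak changes spread over the cells. Each sequence may be reduced to $b$ bits in any way, and the results may be combined in any way. Under the conditions of Theorems~\ref{thm:lower} and~\ref{thm:upper}, the best error is, up to logarithmic factors,
\[
\Delta^{-2}\Big(1+\min\Big\{\sqrt{V/b},\ \frac1{b\Delta^2}\Big\}\Big).
\]
For short summaries and $V\le\Delta^{-4}$, no rule avoids the $\sqrt V$ loss of averaging. For larger $V$ the loss stops growing, and the best error is about $\Delta^{-4}$. The lower bound holds for every pair of distributions with a small relative change, not only for a least favorable pair. As in the theory of \citet{wh}, the cells are fixed in advance. Their implementation fits the cells to the series by K-means and has an iterative weighting option, and neither feature is covered here.

The reason for the loss is that one sequence can place the change only within a range of length $V/\Delta^2$. Its $b$ bits must serve all locations in that range, so few of them describe the neighborhood of the true one. The main difficulty in proving this is that the sequences are dependent and, taken together, do distinguish those locations. We split the change into a bounded number of steps. In each step the sequences fall into small, conditionally independent groups, and a change of measure can be made within each group.

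Section~2 gives the model and three lemmas. Section~3 proves the lower bound, and Section~4 gives a procedure that matches it. Section~5 applies the results to stability detection and to the choice of cells.

\section{Summaries of Bernoulli Sequences}

\subsection{Background}

Let $X_1,\dots,X_N$ be independent, with distribution $F_1$ for $t\le\tau$ and $F_2$ for $t>\tau$, where $N\ge3$. The change point $\tau$ is an unknown integer in $[N/3,2N/3]$, and $P_\tau$ is the law of the series. Given cells $B^{(1)},\dots,B^{(V)}$, put
\[
E^{(j)}_t=\one\{X_t\in B^{(j)}\},\qquad E_t=(E^{(1)}_t,\dots,E^{(V)}_t).
\]
For an integer $r$, call the encoding \emph{$r$-regular} if every cell intersects at most $r$ cells, itself included, and
\[
\frac1{rV}\le F_i(B^{(j)})\le\frac rV\qquad(i=1,2;\ j=1,\dots,V).
\]
A partition into cells of comparable probability is the main example. The cells need not cover the sample space.

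A \emph{$b$-bit procedure}, $b\ge1$, computes a summary $S^{(j)}\in\{0,1\}^b$ from $\{E^{(j)}_t\}_{t=1}^N$ for each $j$, and then an estimate $\hat\tau$ from $S=(S^{(1)},\dots,S^{(V)})$. All these maps may use shared randomness that is independent of the data; we regard it as part of $S$.

Let $p$ and $q$ be the laws of $E_t$ before and after the change, and let $d_j=F_2(B^{(j)})-F_1(B^{(j)})$. We measure the change by
\[
\Delta_\infty=\max_{y:\,p(y)+q(y)>0}\Big|\frac{q(y)}{p(y)}-1\Big|,\qquad
\Delta_2=\Big(V\sum_{j=1}^Vd_j^2\Big)^{1/2}.
\]
Regularity gives $\Delta_2\le r\Delta_\infty$. The change is \emph{spread over the cells} when the two are comparable. For instance, both equal $\Delta$ for a partition whose cell probabilities move from $1/V$ to $(1\pm\Delta)/V$.

Logarithms and entropies are natural. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may vary between occurrences. We write $\TV$ for total variation distance and $d_H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Recall that $\TV^2\le d_H^2\le\chi^2$, and that $d_H^2$ is subadditive over product measures.

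\subsection{Information in a Summary}

The first lemma bounds the effect of a small perturbation on a summary. Its main term uses the standard relation between sub-Gaussian variables and mutual information, as in \citet{russo}; compare \citet{barnes}.

\begin{lemma}\label{lem:info}
Let $\xi_1,\dots,\xi_n$ be independent with law $\nu$ on a finite set. Let $M$ be a finite-valued function of $\xi=(\xi_t)$ and of independent randomness, with law $\mu^0$. Suppose $\Ex_\nu h=0$ and $|h|\le\eta\le1$, and let $\mu^h$ be the law of $M$ when the $\xi_t$ have law $(1+h)\nu$. Then
\[
\chi^2(\mu^h\|\mu^0)\le4\eta^2n\,I(\xi;M)+\eta^4n(n-1)e^{\eta^2n},
\]
where the mutual information is computed under $\nu$.
\end{lemma}

\begin{proof}
Write $\prod_t(1+h(\xi_t))=1+T+U$ with $T=\sum_th(\xi_t)$. Then
\[
\chi^2(\mu^h\|\mu^0)=\Ex\big(\Ex[T+U\mid M]\big)^2\le2\Ex\big(\Ex[T\mid M]\big)^2+2\Ex U^2 .
\]
By orthogonality, $\Ex U^2\le\sum_{l\ge2}\binom nl\eta^{2l}\le\binom n2\eta^4e^{\eta^2n}$. Let $D_m$ be the Kullback--Leibler divergence of the law of $\xi$ given $M=m$ from $\nu^{\otimes n}$. Hoeffding's lemma and the variational formula for $D_m$ give
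$\lambda\Ex[T\mid M=m]\le D_m+\lambda^2n\eta^2/2$ for all real $\lambda$. Hence $\Ex[T\mid M=m]^2\le2n\eta^2D_m$. The average of $D_m$ is $I(\xi;M)$.
\end{proof}

We shall add up such bounds over many time windows, with random weights. The next lemma allows this. It is a standard martingale argument \citep[see][]{garsia}.

\begin{lemma}\label{lem:budget}
Let $(H_k,\cF_k)_{k=0}^K$ be a supermartingale with values in $[0,\bar H]$, and put $\iota_k=H_{k-1}-\Ex[H_k\mid\cF_{k-1}]$. If $\Gamma_k\ge0$ is $\cF_{k-1}$-measurable, then
\[
\Ex\sum_{k=1}^K\Gamma_k\iota_k\le\bar H\,\Ex\max_k\Gamma_k .
\]
\end{lemma}

\begin{proof}
Let $\Gamma^*_k=\max_{l\le k}\Gamma_l$ and $\Gamma^*_0=0$. Since $\iota_k\ge0$, the sum is at most $\sum_l(\Gamma_l^*-\Gamma^*_{l-1})\sum_{k\ge l}\iota_k$. Now use $\Ex[\sum_{k\ge l}\iota_k\mid\cF_{l-1}]\le H_{l-1}\le\bar H$.
\end{proof}

\subsection{Splitting the Change}

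If a change only moves probability within disjoint pairs of cells, as in the construction of \citet{paninski}, then revealing the pair visited at each time makes the pairs independent. We show that any small change is a sum of boundedly many changes of a similar kind.

Assume $\Delta_\infty\le\Delta<1$. Attach to $E_t$ a label drawn uniformly from the cells that contain $X_t$, or from $\{1,\dots,V\}$ if there are none. Let $Z_t$ consist of $E_t$ and this label, and let $\mathcal Z$ be its finite support. We keep the names $p$ and $q$ for its two laws, so that $q=(1+\delta)p$ with $|\delta|\le\Delta$. Cell $j$ is now regarded as the subset of $\mathcal Z$ on which $E^{(j)}_t=1$. For $R\subset\mathcal Z$, let $R^+$ be the union of $R$ and all cells that meet $R$.

\begin{lemma}\label{lem:split}
For an $r$-regular encoding there are sets $R_1,\dots,R_V\subset\mathcal Z$, functions $u_1,\dots,u_V$, and a partition of $\{1,\dots,V\}$ into at most $4r^2+3$ classes such that:
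\begin{enumerate}
\item[(i)] $u_i$ vanishes outside $R_i$, $\Ex_pu_i=0$, $\sum_iu_i=\delta$, and $\sum_i|u_i|\le C_0\Delta$ with $C_0=1+2r^2(r+1)$;
\item[(ii)] at most $2r$ cells meet $R_i$, and $p(R_i^+)\le C/V$;
\item[(iii)] $R_i^+\cap R_{i'}=\emptyset$ for distinct $i,i'$ in the same class.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_i$ be the set of points with label $i$. These sets partition $\mathcal Z$, and $1/(r^2V)\le p(A_i)\le(r+1)/V$. Each $A_i$ meets at most $r$ cells, and each cell meets at most $r$ of the $A_i$.

The numbers $x_i=\Ex_p[\delta\one_{A_i}]$ sum to zero and satisfy $|x_i|\le(r+1)\Delta/V$. Renumber the $A_i$ greedily, so that each $x_i$ has sign weakly opposite to the sum of its predecessors. Then the partial sums $s_i=x_1+\dots+x_i$ also satisfy $|s_i|\le(r+1)\Delta/V$, and $s_0=s_V=0$. Put
\[
R_i=A_i\cup A_{i+1},\qquad
u_i=\Big(\delta+\frac{s_{i-1}}{p(A_i)}\Big)\one_{A_i}-\frac{s_i}{p(A_{i+1})}\one_{A_{i+1}},
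\]
omitting $A_{V+1}$. We have $\Ex_pu_i=x_i+s_{i-1}-s_i=0$, and the sum of the $u_i$ telescopes to $\delta$. The bounds above give the rest of (i) and (ii).

Join $i$ and $i'$ if $R_i$ and $R_{i'}$ intersect or meet a common cell. This graph has degree at most $2+2r\cdot r\cdot2$. A greedy coloring gives (iii).
\end{proof}

\section{A Lower Bound for Aggregation}

In the following theorem the procedure may depend on $F_1$ and $F_2$. Only $\tau$ is unknown. Define
\[
\rho_-=\frac1{\Delta^2}+\min\Big\{\frac{\sqrt{V/b}}{\Delta^2},\ \frac1{b\Delta^4\log(1/\Delta)}\Big\}.
\]

\begin{theorem}\label{thm:lower}
There are $c,\Delta_0>0$, depending only on $r$, with the following property. Suppose that the encoding is $r$-regular, $\Delta_\infty\le\Delta\le\Delta_0$ and $N\ge6V/\Delta^2$. For every $b$-bit procedure there are locations $\tau,\tau'$ with $|\tau-\tau'|\ge2c\rho_-$ under which the laws of $S$ are within total variation distance $1/3$. In particular,
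\[
\max_\tau P_\tau\big(|\hat\tau-\tau|\ge c\rho_-\big)\ge\frac13 .
\]
\end{theorem}

\begin{proof}
Take $\Delta_0\le1/(4C_0)$. Fix an integer $w$ with $1\le w\le V/\Delta^2$, and put
\[
K=\Big\lfloor\frac V{w\Delta^2}\Big\rfloor,\qquad\tau_k=\lfloor2N/3\rfloor-kw\quad(0\le k\le K),\qquad\Psi=\frac wV+\log\frac1\Delta .
\]
All $\tau_k$ lie in $[N/3,2N/3]$. Write $\TV_S(P,P')$ for the distance between the laws of $S$ under $P$ and $P'$. We shall prove
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^K\TV_S(P_{\tau_{k-1}},P_{\tau_k})\le C\sqrt{b\Delta^4w\Psi}.
\end{equation}

\emph{Step 1: intermediate laws.}
Let $\mathcal I=(\tau_K,\tau_0]$. The shared randomness and the observations outside $\mathcal I$ have the same law under every $P_{\tau_k}$, and are independent of the observations in $\mathcal I$. It is enough to prove \eqref{eq:avg} for each of their values and then average. So we may assume that $S^{(j)}$ is a fixed function of $\{E_t^{(j)}\}_{t\in\mathcal I}$.

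Divide $\mathcal I$ into windows $W_k=(\tau_k,\tau_{k-1}]$, numbered from right to left. For a function $g$ with
\begin{equation}\label{eq:g}
\Ex_pg=0,\qquad|g|\le C_0\Delta,
\end{equation}
let $P_k^g$ make the $Z_t$ independent, with law $q$ on $W_1,\dots,W_{k-1}$, law $(1+g)p$ on $W_k$, and law $p$ on the other windows. Then $P_k^0=P_{\tau_{k-1}}$ and $P_k^\delta=P_{\tau_k}$. Let $Q=P_{\tau_0}$, under which every $Z_t$, $t\in\mathcal I$, has law $p$. All these laws have the same support.

We pass from $g=0$ to $g=\delta$ by adding the $u_i$ of Lemma~\ref{lem:split}, one class at a time. Every intermediate function satisfies \eqref{eq:g}. Fix one such step, from $g$ to $g'=g+\sum_{i\in\cC}u_i$. There are boundedly many steps, so by the triangle and Cauchy--Schwarz inequalities it suffices to show
\begin{equation}\label{eq:step}
\frac1K\sum_{k=1}^K\TV_S^2(P_k^g,P_k^{g'})\le Cb\Delta^4w\Psi .
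\end{equation}

\emph{Step 2: conditional independence.}
Define a censored observation $D_t$ that equals the symbol $i$ if $Z_t\in R_i$ for some $i\in\cC$, and equals $Z_t$ otherwise. Let $\cF_k$ be generated by all $D_t$, $t\in\mathcal I$, and by the $Z_t$ with $t\in W_1\cup\dots\cup W_k$. The function $g'-g$ vanishes outside the disjoint sets $R_i$, $i\in\cC$, and has mean zero on each. Hence $P^g_k$ and $P_k^{g'}$ agree on $\cF_{k-1}$.

For $i\in\cC$, let $M_i$ list the summaries of the cells that meet $R_i$. It has at most $2rb$ bits. All remaining summaries are $\cF_0$-measurable. By Lemma~\ref{lem:split}(iii), $M_i$ is determined by the $D_t$ and by those $Z_t$ with $D_t=i$. The $M_i$ are therefore independent given $\cF_{k-1}$, under each of our laws.

Let $\mu_{ik}^g$ be the conditional law of $M_i$ given $\cF_{k-1}$ under $P_k^g$. Note that $\mu^0_{ik}$ is also its conditional law under $Q$. Writing $\Ex^g_k$ for expectation under $P^g_k$, we obtain
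\begin{align*}
\TV_S^2(P_k^g,P_k^{g'})&\le\Ex_k^g\sum_{i\in\cC}d_H^2(\mu^g_{ik},\mu_{ik}^{g'})\\
&\le2\sum_{i\in\cC}\Big(\Ex_k^g\chi^2(\mu^g_{ik}\|\mu^0_{ik})+\Ex_k^{g'}\chi^2(\mu^{g'}_{ik}\|\mu^0_{ik})\Big).
\end{align*}
Since $|\cC|\le V$ and $K\ge V/(2w\Delta^2)$, inequality \eqref{eq:step} follows if, for each $i\in\cC$ and every $g$ satisfying \eqref{eq:g},
\begin{equation}\label{eq:local}
\sum_{k=1}^K\Ex^g_k\chi^2(\mu^g_{ik}\|\mu_{ik}^0)\le Cb\Delta^2\Psi .
\end{equation}

\emph{Step 3: one window.}
Fix such $i$ and $g$. Let $n_k$ count the $t\in W_k$ with $D_t=i$; it is $\cF_0$-measurable. Given $\cF_{k-1}$, these $n_k$ observations have law $\nu=p(\cdot\mid R_i)$ under $Q$. Under $P_k^g$ they have law $(1+h)\nu$, where
\[
h=\frac{g-\Ex_\nu g}{1+\Ex_\nu g},\qquad|h|\le\eta:=4C_0\Delta\le1 .
\]
The other unrevealed observations that affect $M_i$ have the same conditional law in both cases.

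Let $H_k$ be the entropy of the conditional law of $M_i$ given $\cF_k$ under $Q$. This is a $Q$-supermartingale with values in $[0,2rb]$. The variable $\iota_k=H_{k-1}-\Ex_Q[H_k\mid\cF_{k-1}]$ is the mutual information between $M_i$ and the $n_k$ observations, under the conditional law given $\cF_{k-1}$. Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:window}
\chi^2(\mu^g_{ik}\|\mu^0_{ik})\le4\eta^2n_k\iota_k+\eta^4n_k(n_k-1)e^{\eta^2n_k}.
\end{equation}
Under $P^g_k$ the count $n_k$ is binomial with parameters $w$ and $\pi\le C/V$. With $x=e^{\eta^2}$,
\[
\Ex_k^g[n_k(n_k-1)x^{n_k}]\le(w\pi x)^2e^{w\pi(x-1)}\le Cw^2/V^2,
\]
because $w\Delta^2\le V$. The last term of \eqref{eq:window} thus contributes at most $CK\Delta^4w^2/V^2\le C\Delta^2w/V$ to \eqref{eq:local}. It remains to prove
\begin{equation}\label{eq:main}
\sum_{k=1}^K\Ex^g_k[n_k\iota_k]\le Cb\Psi .
\end{equation}

\emph{Step 4: a local change of measure.}
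Let $Z_t^+=Z_t$ if $Z_t\in R_i^+$, and let $Z_t^+=*$ otherwise. Then $M_i$ and $n_k$ are functions of $Z^+=(Z^+_t)_{t\in\mathcal I}$. By Lemma~\ref{lem:split}(iii), $D_t$ determines $Z_t^+$ unless $D_t=i$. So the $Q$-conditional law of $Z^+$ given $\cF_k$ is obtained by redrawing from $\nu$ the coordinates in $W_{k+1},\dots,W_K$ that lie in $R_i$. This description involves only $Z^+$. Hence $H_k$ and $\iota_k$ are also functions of $Z^+$.

Let $\Lambda_k$ be the likelihood ratio of the $Z_t^+$ in $W_1\cup\dots\cup W_k$ for $q$ against $p$, with $\Lambda_0=1$. Let $\ell_k$ be that of the $Z_t^+$ in $W_k$ for $(1+g)p$ against $p$. As $n_k\iota_k$ is a function of $Z^+$ and is $\cF_{k-1}$-measurable,
\[
\Ex_k^g[n_k\iota_k]=\Ex_Q[\Lambda_{k-1}\ell_kn_k\iota_k]=\Ex_Q[G_kn_k\iota_k],\qquad G_k=\Lambda_{k-1}\Ex_Q[\ell_k\mid\cF_{k-1}].
\]
Apply Lemma~\ref{lem:budget} with $\Gamma_k=G_kn_k$. With norms in $L^2(Q)$,
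\begin{equation}\label{eq:cs}
\sum_k\Ex^g_k[n_k\iota_k]\le2rb\,\big\|\max_kG_k\big\|_2\,\big\|\max_kn_k\big\|_2 .
\end{equation}

For one coordinate $Z_t^+$, the $\chi^2$-divergence of $(1+g)p$ from $p$ is at most $2C_0^2\Delta^2p(R_i^+)\le C\Delta^2/V$. Here the symbol $*$ is handled by the bound
$|\Ex_p[g\one_{R_i^+}]|\le C_0\Delta\min\{p(R_i^+),1-p(R_i^+)\}$, which uses $\Ex_pg=0$. The same holds with $\delta$ in place of $g$. Since $w\Delta^2/V\le1/K$, it follows that
\[
\Ex_Q\Lambda_k^2\le e^C,\qquad\Ex_Q(\ell_k-1)^2\le e^{C/K}-1\le e^C/K .
\]
Under $Q$, $\Lambda_k$ is a martingale in its own filtration, and $\ell_k$ is independent of $\Lambda_{k-1}$. The inequalities of Doob and Jensen give
\[
\Ex_Q\max_kG_k^2\le2\,\Ex_Q\max_k\Lambda_{k}^2+2\sum_k\Ex_Q\Lambda_{k-1}^2\,\Ex_Q(\ell_k-1)^2\le C .
\]

Under $Q$, each $n_k$ is binomial with mean $\bar n\le Cw/V$, so $\Ex_Q[n_ke^{n_k}]\le e\bar ne^{2\bar n}$. For $x>0$,
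\[
Q\big(\max_kn_k\ge x\big)\le Ke^{-x}\,\Ex_Q[n_1e^{n_1}]\le C\Delta^{-2}e^{Cw/V-x}.
\]
Therefore $\|\max_kn_k\|_2\le C\Psi$. Now \eqref{eq:cs} gives \eqref{eq:main}, and \eqref{eq:avg} is proved.

\emph{Step 5: choice of $w$.}
Let $w_*$ be the larger of the two summands of $\rho_-$, and put $w=\lfloor c_1w_*\rfloor$ for a small constant $c_1<1$. Then $w\le V/\Delta^2$. After decreasing $\Delta_0$, we also have $w\ge\max\{1,c_1\rho_-/4\}$.

If $w_*=\Delta^{-2}$, then $\TV_S^2(P_{\tau_0},P_{\tau_1})\le w\,d_H^2(p,q)\le w\Delta^2\le c_1$. Otherwise $b\Delta^4w\Psi\le c_1^2+c_1$, and \eqref{eq:avg} applies. For small $c_1$ we find in either case two locations at distance $w$ with $\TV_S\le1/3$. An estimate cannot be at distance less than $w/2$ from both, so the two probabilities of an error of at least $w/2$ add up to at least $2/3$.
\end{proof}

The observations outside $\mathcal I$ were used only through conditioning. The bound therefore also applies to one change point among several, as long as it can range over an interval of length $V/\Delta^2$ that contains no other change. It also applies to cells trained on independent data, provided that the resulting cells always satisfy the hypotheses.

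\section{A Matching Subsampling and Weighting Strategy}

\subsection{The Procedure}

Each sequence first finds the change roughly by a moving-sum scan \citep[see][]{mosum}. It then describes the surrounding stretch in two ways: by counts in consecutive blocks, and by the exact positions of its ones on a thin grid shared by all sequences. The two descriptions correspond to the two terms of the minimum in $\rho_-$. Combining thinning with local refinement is an idea used for a single long series by \citet{lu}.

Put $n=\lfloor N/2\rfloor$, $E'_t=E_{2t-1}$ and $E''_t=E_{2t}$ for $t\le n$. These two series change at $\theta'=\lceil\tau/2\rceil$ and $\theta=\lfloor\tau/2\rfloor$. For large constants $C_1,C_2,C_3$, let
\[
L=\Big\lceil\frac{C_1V\log N}{\Delta^2}\Big\rceil,\quad
\beta=\Big\lfloor\frac b{C_2\log N}\Big\rfloor,\quad
\lambda=\Big\lceil\frac L\beta\Big\rceil,\quad
m=\Big\lceil\frac L{\beta V}\Big\rceil,\quad
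l_0=\Big\lceil\frac{C_3}{\Delta^2}\Big\rceil .
\]

\noindent\rule{\textwidth}{0.8pt}\\
\textbf{Algorithm 1}\\[-6pt]
\rule{\textwidth}{0.4pt}

\noindent\emph{For each sequence $j$:}
\begin{enumerate}
\item For $L\le s\le n-L$ compute
$T_j(s)=L^{-1}\big(\sum_{s<t\le s+L}E_t'^{(j)}-\sum_{s-L<t\le s}E_t'^{(j)}\big)$, and let $s_j$ maximize $|T_j|$. If $|T_j(s_j)|>\Delta/(4V)$, call $j$ \emph{active} and put $a_j=T_j(s_j)$. Otherwise put $a_j=0$ and report only that $j$ is inactive.
\item If $j$ is active, report $s_j$, the integer $La_j$, and the numbers of ones among the first $L$ and the last $L$ terms of $E''^{(j)}$. For $s\in[s_j-4L,s_j+4L]$, also report
\begin{enumerate}
\item the sums $\sum_{t\le s}E_t''^{(j)}$ at the multiples $s$ of $\lambda$;
\item the multiples $s$ of $m$ with $E_s''^{(j)}=1$, stopping after $54r\beta$ of them.
\end{enumerate}
\end{enumerate}
\emph{Aggregation:}
\begin{enumerate}
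\setcounter{enumi}{2}
\item Let $J=[s_j-2L,s_j+2L]$ for the first active $j$. Write $Y_t=\sum_ja_jE_t''^{(j)}$. Compute the averages $\hat\mu_1$ and $\hat\mu_2$ of its first and last $L$ terms, and $\hat\mu=(\hat\mu_1+\hat\mu_2)/2$.
\item Call the multiples of $\lambda$ in $J$ grid points. Let $\tilde s$ minimize $U(s)=\sum_{t\le s}(Y_t-\hat\mu)$ over them. Let $x$ be the last grid point not exceeding $\tilde s-3\lambda-l_0$, or the first grid point if there is none. Define $y$ symmetrically on the right. Let $\hat\theta_a$ solve
\[
\sum_{x<t\le y}Y_t=\hat\mu_1(\hat\theta_a-x)+\hat\mu_2(y-\hat\theta_a).
\]
\item Let $\hat\theta_b$ be the multiple $s$ of $m$ in $J$ that minimizes $\sum_{t\in J,\,t\le s,\,m\mid t}(Y_t-\hat\mu)$.
\item Return $2\hat\theta_a$ if $\sqrt\lambda\le m/\Delta$, and $2\hat\theta_b$ otherwise. If a step cannot be carried out from the reports, return $N/2$.
\end{enumerate}
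\noindent\rule{\textwidth}{0.8pt}

\subsection{Accuracy}

The algorithm uses a lower bound $\Delta$ on the size of the change, but not the distributions themselves. Define
\[
\rho_+=\frac1{\Delta^2}+\min\Big\{\frac{\sqrt{V/b}\,\log N}{\Delta^2},\ \frac{\log^2N}{b\Delta^4}\Big\}.
\]
In this subsection constants may depend on $\varepsilon$ as well as $r$.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there are constants $C_1,C_2,C_3$ and $C$ with the following property. Suppose that the encoding is $r$-regular, $0<\Delta\le\min\{\Delta_2,1\}$, $N\ge CV\Delta^{-2}\log N$ and $b\ge C\log^2N$. Then Algorithm~1 is a $b$-bit procedure, and
\[
\max_\tau P_\tau\big(|\hat\tau-\tau|>C\rho_+\big)\le\varepsilon .
\]
\end{theorem}

\begin{proof}
Report (a) has at most $9\beta$ entries. A summary thus consists of $O(r\beta)$ integers of absolute value at most $N$, and fits in $b$ bits when $C_2$ is large. By taking $C$ large we may assume that $N$ is large, $\beta\ge\log N$, and $6L\le\theta\le n-6L$. We shall exclude a bounded number of events, each of which can be given arbitrarily small probability by the choice of constants.

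\emph{Step 1: the weights.}
We have $\Ex T_j(s)=d_j(1-|s-\theta'|/L)_+$, and $LT_j(s)$ has variance at most $2rL/V$. By Bernstein's inequality,
\[
P_\tau\Big(|T_j(s)-\Ex T_j(s)|>\frac\Delta{8V}\Big)\le2\exp\Big(-\frac{L\Delta^2}{320rV}\Big)\le2N^{-3}.
\]
There are at most $N^2$ pairs $(j,s)$. We condition on a value of $E'$ for which none of these deviations occurs.

Every active $j$ then satisfies $|s_j-\theta'|<L$ and $a_jd_j\ge a_j^2/2$. In particular $|s_j-\theta|\le L$. So $J$ contains $[\theta-L,\theta+L]$ and lies inside the reporting interval of every active sequence. Every $j$ with $|d_j|\ge\Delta/(2V)$ is active and has $|a_j|\ge3|d_j|/4$. The other indices contribute at most $\Delta^2/(4V)$ to $\sum d_j^2\ge\Delta^2/V$. Hence
\[
A:=\sum_ja_j^2\ge\frac9{16}\cdot\frac{3\Delta^2}{4V}\ge\frac{\Delta^2}{3V}.
\]
The $Y_t$ are independent. Their mean moves from $\mu_1$ to $\mu_2$ at $\theta$, where $\kappa=\mu_2-\mu_1=\sum a_jd_j\ge A/2$. A point lies in at most $r$ cells, so their variances are at most $\sigma^2=r^2A/V$. Thus
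\begin{equation}\label{eq:snr}
\sigma^2/\kappa^2\le12r^2/\Delta^2 .
\end{equation}

A reporting interval contains at most $9\beta V$ multiples of $m$, so the expected number of ones in (b) is at most $9r\beta$. By Chernoff's bound, the probability that any list is cut short is at most $V2^{-54r\beta}\le1/N$. Outside this event all quantities in the aggregation can be computed from the reports.

\emph{Step 2: a first location.}
By Chebyshev's inequality and \eqref{eq:snr}, with $C_1$ large, we may assume
\begin{equation}\label{eq:base}
|\hat\mu_i-\mu_i|\le\min\{C\sigma/\sqrt L,\ \kappa/8\}\qquad(i=1,2).
\end{equation}
We use the inequality of \citet{hr}. For independent centered $\zeta_l$ with variances at most $\sigma^2$, and positive nondecreasing $c_l$, it states that $|\zeta_1+\dots+\zeta_l|\ge c_l$ for some $l$ with probability at most $\sigma^2\sum c_l^{-2}$. Apply it on each side of $\theta$ with $c_l=\kappa\max\{l,l_0\}/8$. The probability on each side is at most $128\sigma^2/(\kappa^2l_0)$, which is small when $C_3$ is large. Outside these events, for all $s$,
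\begin{equation}\label{eq:drift}
\frac\kappa4|s-\theta|-\frac{\kappa l_0}8\le U(s)-U(\theta)\le\frac{3\kappa}4|s-\theta|+\frac{\kappa l_0}8 .
\end{equation}
Since $\lambda\le L$, there are grid points within $\lambda$ of $\theta$ on both sides. It follows that $|\tilde s-\theta|\le3\lambda+l_0$.

\emph{Step 3: block counts.}
We now have $x\le\theta\le y$ and $y-x\le\min\{\ell,4L\}$, where $\ell=8\lambda+2l_0$. The definition of $\hat\theta_a$ gives
\[
(\hat\mu_2-\hat\mu_1)(\theta-\hat\theta_a)=\sum_{x<t\le y}(Y_t-\Ex Y_t)+(\mu_1-\hat\mu_1)(\theta-x)+(\mu_2-\hat\mu_2)(y-\theta).
\]
Apply Kolmogorov's maximal inequality to the sums of at most $\ell$ terms on each side of $\theta$. Outside an event of small probability, the first term is at most $C\sigma\sqrt\ell$ in absolute value. The other two terms obey the same bound by \eqref{eq:base}. Since $\hat\mu_2-\hat\mu_1\ge3\kappa/4$,
\[
|\hat\theta_a-\theta|\le C\sqrt\ell/\Delta\le C\big(\Delta^{-2}+\sqrt\lambda/\Delta\big).
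\]

\emph{Step 4: thinning.}
The series $(Y_{mt})_t$ changes at $\lfloor\theta/m\rfloor$, and $m\lfloor\theta/m\rfloor\in J$ because $m\le L$. The argument for \eqref{eq:drift} applies to this series and places the minimizer within $l_0$ of its change point. Hence
\[
|\hat\theta_b-\theta|\le m(l_0+1)\le Cm/\Delta^2 .
\]
The returned estimate therefore has error at most $C(\Delta^{-2}+\min\{\sqrt\lambda/\Delta,\ m/\Delta^2\})$. Substituting $\lambda\le1+CV\log^2N/(b\Delta^2)$ and $m\le1+C\log^2N/(b\Delta^2)$ completes the proof.
\end{proof}

With unrestricted $b$, Theorem~\ref{thm:upper} gives an error of order $\Delta^{-2}$. The loss in Theorem~\ref{thm:lower} is therefore due to summarizing the sequences separately. For a change spread over the cells, the two theorems also show that $\min\{V,\Delta^{-2}\}$ bits per sequence are necessary and sufficient to avoid it, up to logarithmic factors.

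\section{Consequences for the Encoding Approach}

\subsection{Aggregation and Stability Detection}

A piecewise constant Bernoulli fit with at most $k$ change points is determined by $k$ locations and $k+1$ counts. In \citet{wh}, these numbers determine the matrix of fitted probabilities, the variance criterion, the loss-based weights and the votes. Theorem~\ref{thm:lower} thus applies to each of these rules and to any replacement for them.

\begin{corollary}\label{cor:wh}
Assume the hypotheses of Theorem~\ref{thm:lower}. Suppose that at most $k$ change points are fitted to each sequence, by any method that uses that sequence alone. Define $\rho_-$ with $b=(2k+1)\lceil\log_2(N+1)\rceil$.
\begin{enumerate}
\item[(i)] Any estimate computed from the fitted locations and segment counts has, for some $\tau$, an error of at least $c\rho_-$ with probability at least $1/3$.
\item[(ii)] For any set $\mathcal S$ of time points computed from them, there are $\tau,\tau'$ with $|\tau-\tau'|\ge2c\rho_-$ and
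\[
P_\tau(\tau\notin\mathcal S)+P_{\tau'}(\tau\in\mathcal S)\ge2/3 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Pad each list of locations to length $k$, and use the locations and counts as the summary. Both claims follow from the total variation bound in Theorem~\ref{thm:lower}.
\end{proof}

The error control of \citet{wh} proceeds by bounding the probability that a given time point is missed or falsely selected. By (ii), these pointwise probabilities cannot both be below $1/3$ for all locations unless false selections are counted only at distances of order $\rho_-$ or more. For bounded $k$, this width is $\min\{\sqrt V\Delta^{-2},\Delta^{-4}\}$ up to logarithmic factors.

\subsection{The Choice of Cells}

One might try to avoid the loss by using fewer cells, but a coarse encoding can miss the change entirely. \citet{wh} point out a tradeoff between the number and the size of the cells. We now find its best value over a smoothness class.

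Fix $d\ge1$ and $0<s\le1$. Let $\mathcal P(\Delta)$ consist of the pairs of densities $f_1,f_2$ on $[0,1]^d$ with values in $[1/2,2]$, with $|f_i(x)-f_i(y)|\le\|x-y\|^s$, and with $\|f_1-f_2\|_2\ge\Delta$. For fixed $r$, call a nonrandom encoding \emph{balanced} if each cell intersects at most $r$ cells and has volume between $1/(rV)$ and $r/V$. The cells may have any measurable shape.

Let $\rho^*$ be the infimum of those $\rho$ for which some balanced encoding with $V\le N\Delta^2$, and some $b$-bit procedure, satisfy $P_\tau(|\hat\tau-\tau|>\rho)\le1/4$ for all $\tau$ and all pairs in $\mathcal P(\Delta)$. The restriction on $V$ leaves each cell at least of order $\Delta^{-2}$ observations on average. Some restriction is needed, since very small cells could simply list their observations.

\begin{theorem}\label{thm:smooth}
Fix $a>2+d/s$. Let $\Delta\to0$ with $N=\lceil\Delta^{-a}\rceil$, $b/\log^2N\to\infty$ and $b=N^{o(1)}$. Then
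\[
\rho^*=\Delta^{-2-\min\{d/(2s),\,2\}+o(1)} .
\]
Without the restriction on $b$, an error of $O(\Delta^{-2})$ is attainable.
\end{theorem}

\begin{proof}
Constants here may depend on $r$, $d$ and $s$. A balanced encoding is $2r$-regular for every pair in $\mathcal P(\Delta)$.

For the upper bound, partition $[0,1]^d$ into $V\asymp\Delta^{-d/s}$ equal cubes, small enough that $f_2-f_1$ differs by at most $\Delta/2$ from its average on each. The quantity $\Delta_2$ is the $L^2$ norm of the resulting piecewise constant function, so $\Delta_2\ge\Delta/2$. Because $a>2+d/s$, for small $\Delta$ we have $V\le N\Delta^2$ and Theorem~\ref{thm:upper} applies with $\Delta/2$. This gives both upper bounds.

For the lower bound, fix a Lipschitz function $\psi$ on $\mathbb R^d$, supported in the unit cube, with $\int\psi=0$ and $\int\psi^2=2$. Divide $[0,1]^d$ into $D=h^{-d}$ cubes with lower corners $x_l$, and set
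\[
f_1=1,\qquad f_2(x)=1+\Delta\sum_{l=1}^D\omega_l\,\psi\big((x-x_l)/h\big),\qquad\omega\in[-1,1]^D .
\]
The H\"older constant of $f_2$ is at most $C\Delta h^{-s}$. Choose $h\asymp\Delta^{1/s}$ to make it at most one. For small $\Delta$, the pair lies in $\mathcal P(\Delta)$ whenever at least half of the $\omega_l$ equal $\pm1$.

Take any balanced encoding with $V\le N\Delta^2$. The vector $E_t$ has at most $2^rV$ possible values, so the condition $p=q$ amounts to at most $2^rV$ homogeneous linear equations in $\omega$.

If $2^rV\le D/2$, a vertex of the polytope of solutions in $[-1,1]^D$ has at least $D/2$ coordinates equal to $\pm1$. For this pair the law of the encoded data does not depend on $\tau$. At one of the two extreme locations the error is then at least $N/7$ with probability at least $1/2$. This exceeds the claimed rate.

If $2^rV>D/2$, then $V\ge c\Delta^{-d/s}$. Take all $\omega_l=1$. We have $\Delta_\infty\le\Delta':=\Delta\max\{3,\|\psi\|_\infty\}$ and $N\ge V/\Delta^2\ge6V/\Delta'^2$. Theorem~\ref{thm:lower} with $\Delta'$ gives, for some $\tau$, an error of at least
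\[
c\min\Big\{\frac{\Delta^{-2-d/(2s)}}{\sqrt b},\ \frac{\Delta^{-4}}{b\log(1/\Delta)}\Big\}
\]
with probability at least $1/3$. Since $b=\Delta^{-o(1)}$, the claim follows.
\end{proof}

For Lipschitz densities the exponent is $5/2$, $3$ and $7/2$ in dimensions one, two and three. From dimension four on it is $4$, so the best of these encodings with short summaries has the square of the error of joint analysis.

\section*{Conclusion}

For a weak change spread over fixed, regular cells, we have found the best accuracy of encoding, separate analysis and aggregation, up to logarithmic factors. With a bounded number of fitted change points per sequence, the consistency results of \citet{wh} cannot be sharpened beyond an error of about $\min\{\sqrt V\Delta^{-2},\Delta^{-4}\}$. Block counts and thinned visit times attain that error with summaries of polylogarithmic length. We have not determined the exact logarithmic factors. The lower bound also leaves open the cases of cells fitted to the same observations, and of procedures that return to the sequences after a first aggregation.

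\end{document}
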